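\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tn}[1]{\lVert #1\rVert_T}
\newcommand{\tip}[2]{\langle #1,#2\rangle_T}
\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\varp}{\texttt{FedVARP}}
\newcommand{\cvarp}{\texttt{ClusterFedVARP}}
\newcommand{\favg}{\texttt{FedAvg}}
\newcommand{\saga}{\texttt{SAGA}}

\title{FedVARP Without a Lyapunov Function:\\ A Convergence Proof in Four Linear Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
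In federated learning, sampling a few heterogeneous clients per round adds variance to the server update. The \varp{} algorithm of Jhunjhunwala et al.\ (2022) removes this variance by reusing stored client updates. Its convergence proof for smooth non-convex objectives rests on a three-term Lyapunov function and three parameters that must be tuned together. We give a short, self-contained proof that needs neither. We measure every quantity in one root-mean-square norm, taken over rounds, clients and randomness at once. In this norm each recursion of the algorithm becomes a single inequality, and the theorem follows by substitution from four linear inequalities between four numbers. The proof uses the original assumptions and covers the whole original range of learning rates. Changing one of the four inequalities gives the guarantees for \cvarp{} and \favg{}, and the $N^{2/3}/T$ rate for \saga{} with one sample per step.
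\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data that stays with a large population of clients. The standard method, \favg{} \citep{mcmahan}, contacts a small random group of clients in each round, lets them take several local SGD steps, and averages the results. When clients hold different data, this average depends strongly on who was contacted. \citet{fedvarp} identified this \emph{partial participation error} as the leading term in the convergence bound of \favg{}. Their algorithm \varp{} applies a \saga{} correction \citep{saga} at the server, and their main result (their Theorem~2) is a bound in which this term no longer appears.

The difficulty in proving it is a feedback loop. Stale memory makes the server steps longer, and longer steps make the memory more stale. The original proof controls this loop round by round. It adds to the objective weighted copies of the last squared step and of the memory error, and then solves for weights under which the sum decreases.

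The theorem, however, only needs a bound on an average over rounds. We therefore average first. In a norm that averages over rounds, a sequence that starts at zero is no larger than its own shift. A recursion then bounds that norm in terms of itself, and nothing has to be unrolled. The feedback loop reduces to an inequality of the form $V\le V/4+\cdots$, where $V$ is the root-mean-square size of the server update.

\paragraph{Our Contributions.}
\begin{itemize}
\item In Section~\ref{sec:varp} we state the convergence theorem for \varp{} with explicit constants and slightly weaker conditions on the learning rates. Its complete proof is in Appendices~\ref{app:basic} and~\ref{app:varp}. It uses no Lyapunov function, no auxiliary parameter and no separate analysis of the first round.
\item We show that the other guarantees of \citet{fedvarp} need only a change to the lemma on the memory. This gives their results for \cvarp{} and \favg{} (Section~\ref{sec:cluster}), and improves their rate in the \saga{} case from $N/T$ to $N^{2/3}/T$. The main proof does not depend on these extensions.
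\end{itemize}

\section{Problem Setup}

We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for the Euclidean norm. Subscripts index clients, and superscripts index rounds and local steps. There are $N\ge2$ clients, and the goal is to minimize
\[
f(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad w\in\mathbb R^d,\qquad f^*=\inf f>-\infty,
\]
starting from a fixed point $w^0$. In round $t$ the server draws a uniformly random set $\cS^t\subseteq[N]$ of $M$ clients. Each of them sets $w_i^{t,0}=w^t$, takes $\tau$ steps with client learning rate $\eta_c$, and reports $\Delta_i^t$, where
\[
w_i^{t,k+1}=w_i^{t,k}-\eta_c\nabla f_i(w_i^{t,k},\xi_i^{t,k}),\qquad
\Delta_i^t=\frac{w^t-w_i^{t,\tau}}{\eta_c\tau}=\frac1\tau\sum_{k=0}^{\tau-1}\nabla f_i(w_i^{t,k},\xi_i^{t,k}).
\]
The sets $\cS^t$ and the data samples $\xi_i^{t,k}\sim\mathcal D_i$ are mutually independent. The assumptions are those of \citet{fedvarp}, and hold for all $i$, $w$ and $w'$.

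\begin{assum}[Smoothness]\label{as:smooth}
$\|\nabla f_i(w)-\nabla f_i(w')\|\le L\|w-w'\|$.
\end{assum}
\begin{assum}[Gradient noise]\label{as:noise}
$\E_\xi\nabla f_i(w,\xi)=\nabla f_i(w)$ and $\E_\xi\|\nabla f_i(w,\xi)-\nabla f_i(w)\|^2\le\sigma^2$, where $\xi\sim\mathcal D_i$.
\end{assum}
\begin{assum}[Heterogeneity]\label{as:het}
$\|\nabla f_i(w)-\nabla f(w)\|\le\sigma_g$.
\end{assum}

\section{FedVARP and its Convergence Analysis}\label{sec:varp}

\subsection{The FedVARP algorithm}

The server keeps a vector $y_i^t$ for every client, with $y_i^0=0$. Let $\eta_s$ be the server learning rate and put $\eta=\eta_s\eta_c\tau$. One round of \varp{} is
\begin{gather}
v^t=\frac1M\sum_{i\in\cS^t}(\Delta_i^t-y_i^t)+\frac1N\sum_{i=1}^N y_i^t,\qquad w^{t+1}=w^t-\eta v^t,\label{eq:step}\\
y_i^{t+1}=\Delta_i^t\ \text{ if } i\in\cS^t,\qquad y_i^{t+1}=y_i^t\ \text{ otherwise.}\label{eq:table}
\end{gather}
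The probability that a given entry is refreshed, the sampling variance factor and the initial error of the memory are, respectively,
\[
q=\frac MN,\qquad \kappa=\frac{N-M}{M(N-1)}\le\frac1M,\qquad H=\frac1N\sum_{i=1}^N\|\nabla f_i(w^0)\|^2 .
\]

\subsection{Convergence Analysis of FedVARP}

\begin{thm}[Convergence of \varp]\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:het} hold, and let
\[
\eta_c\le\frac1{8L\tau},\qquad \eta_s\eta_c\le\min\Big\{\frac{M^{3/2}}{8L\tau N},\frac1{4L\tau}\Big\}.
\]
Then for every $T\ge1$,
\begin{equation}\label{eq:main}
\begin{aligned}
\Big(\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(w^t)\|^2\Big)^{1/2}
&\le\underbrace{5\sqrt{\frac{f(w^0)-f^*}{\eta T}}+5\sqrt{\frac{\eta L\kappa H}{qT}}}_{\text{initialization}}\\
&\quad+\underbrace{10\sigma\sqrt{\frac{\eta L}{M\tau}}+11\eta_cL\sqrt{\tau-1}\,\sigma}_{\text{gradient noise}}
+\underbrace{11\eta_cL(\tau-1)\sigma_g}_{\text{client drift}} .
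\end{aligned}
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:varp}. The second condition says that $\eta L\le\min\{q\sqrt M/8,\,1/4\}$, so $\eta L\kappa/q\le q/(64\eta L)$. Squaring \eqref{eq:main} therefore gives, with universal constants,
\begin{align*}
\min_{0\le t<T}\E\|\nabla f(w^t)\|^2&\le\bigO{\frac{f(w^0)-f^*+qH/L}{\eta_s\eta_c\tau T}}
+\bigO{\frac{\eta_s\eta_cL\sigma^2}{M}+\eta_c^2L^2(\tau-1)\sigma^2}\\
&\quad+\bigO{\eta_c^2L^2\tau(\tau-1)\sigma_g^2}.
\end{align*}
This is Theorem~2 of \citet{fedvarp}, with the dependence on the initial memory displayed. Their statement also requires $\eta_c\le1/(10L\tau)$ and $\eta_s\eta_c\le5M/(48L\tau)$, which we do not need. We have not optimized the numerical constants, and they are larger than those in their appendix.

\begin{rem}[The initial memory]\label{rem:init}
The original proof produces a term of order $\frac{\eta LN}{M^2T}(1-\frac MN)H$ from the first round, and absorbs it into the $\mathcal O(\cdot)$ notation in its last line. Our term is of the same order, since $\kappa/q\le\frac{2N}{M^2}(1-\frac MN)$. If the constants are to be universal, no proof can omit this term; see Appendix~\ref{app:init}.
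\end{rem}

\paragraph{Comparison with the Original Proof.}
Both proofs must account for descent, client drift, sampling variance and memory error. \citet{fedvarp} bound their squares in each round. This introduces a Young parameter $\beta$ and couples consecutive rounds. They resolve the coupling with the Lyapunov function
\[
\E\Big[f(w^{t+1})+\Big(\delta-\frac{\eta^2L}2\Big)\|v^t\|^2+\frac\alpha N\sum_i\|\nabla f_i(w^t)-y_i^{t+1}\|^2\Big],
\]
solve a system of constraints for $\alpha,\beta,\delta$, and treat round $0$ by a second computation. None of these steps occurs here, and each of our four estimates takes a few lines.

The original variance bound (their Lemma~9) also contains a long calculation to show that a client's gradient noise is orthogonal to its drift. This orthogonality can fail, because early noise moves later local iterates. For $f_i(w)=w^2/2$, $\tau=2$ and additive noise of variance $\sigma^2$, the noise and drift defined in Appendix~\ref{app:basic} satisfy $\E[n_i^tb_i^t]=-\eta_c\sigma^2/4$. Only constants are affected. We separate the two by the triangle inequality, so the question does not arise.

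\paragraph{Reduction to SAGA.}
For $\sigma=0$ and $\tau=M=1$, \varp{} is \saga{}. In this case \citet{fedvarp} obtain the rate $N/T$, whereas \citet{reddi} obtain $N^{2/3}/T$ using a second, independent sample to refresh the memory. The former suggest that the second sample explains the gap. A sharper form of one line of our proof shows that it is not needed.

\begin{prop}\label{prop:saga}
The bound \eqref{eq:main} also holds if the condition on $\eta_s\eta_c$ in Theorem~\ref{thm:main} is replaced by $\eta L\le\frac1{12}\min\{1,M/N^{2/3}\}$.
\end{prop}

For \saga{}, the largest such step gives $\min_t\E\|\nabla f(w^t)\|^2=\mathcal O\big((N^{2/3}L(f(w^0)-f^*)+N^{1/3}H)/T\big)$. The exponent $2/3$ also appears in the analysis of \texttt{SCAFFOLD} \citep{scaffold}, and we do not claim the rate itself as new.

\section{ClusterFedVARP and its Convergence Analysis}\label{sec:cluster}

To save storage, \cvarp{} partitions the clients into $K$ clusters of size $r=N/K$, and all clients of a cluster share one stored vector. The step \eqref{eq:step} is unchanged. In place of \eqref{eq:table}, whenever $\cS^t$ meets a cluster $\cC$, the vector of that cluster becomes the mean of $\Delta_l^t$ over $l\in\cS^t\cap\cC$.

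\begin{assum}[Heterogeneity within clusters]\label{as:cluster}
$\|\nabla f_i(w)-\frac1r\sum_{l\in\cC}\nabla f_l(w)\|\le\sigma_K$ for every cluster $\cC$, every $i\in\cC$ and every $w$.
\end{assum}

\begin{thm}[Convergence of \cvarp{} and \favg]\label{thm:cluster}
Let Assumptions \ref{as:smooth}--\ref{as:het} hold, and let $\eta_c\le1/(8L\tau)$ and $\eta L\le1/4$.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as:cluster} hold, redefine $q=1-\binom{N-r}{M}/\binom NM$, and let $\eta L\le q\sqrt M/8$. Then \cvarp{} satisfies \eqref{eq:main} with $10\sigma_K\sqrt{\eta L\kappa}$ added to the right side.
\item[(b)] \favg{}, which uses $v^t=\frac1M\sum_{i\in\cS^t}\Delta_i^t$, satisfies \eqref{eq:main} with the term in $H$ replaced by $5\sigma_g\sqrt{\eta L\kappa}$.
\end{enumerate}
\end{thm}

After squaring, these are Theorems~3 and~1 of \citet{fedvarp}, with the initial memory in (a) again displayed. The proofs of Theorem~\ref{thm:cluster} and Proposition~\ref{prop:saga} are in Appendix~\ref{app:ext}.

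\section{Related Work}

\paragraph{Stored Updates in FL.}
The closest work is \citet{fedvarp}, to whom the algorithms and the three convergence theorems are due. Theirs is also the simplest earlier proof of the \varp{} theorem that we know. \citet{fedstale} extend the analysis to unequal participation probabilities. \citet{fedsteer} analyze a related method with the same three-term Lyapunov function, and display a memory initialization term as we do. \citet{fedadavr} combine variance reduction with an adaptive server optimizer, assuming bounded stochastic gradients.

\paragraph{Analyses of SAGA.}
We take two ideas from \citet{reddi}, who use them inside a Lyapunov function. One is to measure staleness by the distance to the point where an entry was computed. The other, used only for Proposition~\ref{prop:saga}, is to replace the step by its mean in a cross term. \citet{zhu} give a short high-probability analysis of \texttt{SAG} and \saga{} that includes non-convex objectives. It uses a concentration bound on the delays, a Lyapunov function over a window of past steps, and a burn-in period. It treats one exact component gradient per step, and its step size loses a logarithmic factor, so it does not give Theorem~\ref{thm:main}.

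\paragraph{Norms of Trajectories.}
Bounding the norms of whole signals around a feedback loop is the small-gain method of control theory \citep{zames}. \citet{nedic} used it, with a weighted supremum norm, for gradient tracking on strongly convex problems. Our argument is of this type, though it invokes no theorem from that theory. Summing the descent inequality is standard \citep{ghadimi}, as is bounding the client drift in terms of itself \citep{wang}. Our contribution is to carry out the whole analysis of \varp{} in one norm, in which these estimates become linear and can simply be substituted into one another.

\section{Conclusion}

The convergence of \varp{} comes down to one comparison. In root mean square, a stored update was computed at most $2N/M$ step lengths away from the current model, and sampling $M$ clients divides the resulting error by $\sqrt M$. The gain around the feedback loop is thus at most $2\eta LN/M^{3/2}$. The learning rate condition $\eta L\le M^{3/2}/(8N)$ of \citet{fedvarp} says exactly that this number is at most $1/4$.

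\begin{thebibliography}{99}\small

\bibitem[Defazio et al.(2014)]{saga}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In \emph{NeurIPS}, 2014.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 23(4):2341--2368, 2013.

\bibitem[Howlader et al.(2026)]{fedadavr}
S.~M.~R.~K. Howlader, X.~Chen, Y.~Xie, and L.~Liu. FedAdaVR: Adaptive variance reduction for robust federated learning under limited client participation. arXiv:2601.22204, 2026.

\bibitem[Jhunjhunwala et al.(2022)]{fedvarp}
D.~Jhunjhunwala, P.~Sharma, A.~Nagarkatti, and G.~Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. In \emph{UAI}, PMLR 180:906--916, 2022. arXiv:2207.14130.

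\bibitem[Karimireddy et al.(2020)]{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{ICML}, 2020.

\bibitem[McMahan et al.(2017)]{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

\bibitem[Nedi\'c et al.(2017)]{nedic}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optim.}, 27(4):2597--2633, 2017.

\bibitem[Reddi et al.(2016)]{reddi}
S.~J. Reddi, S.~Sra, B.~P\'oczos, and A.~Smola. Fast incremental method for nonconvex optimization. arXiv:1603.06159, 2016.

\bibitem[Rodio and Neglia(2024)]{fedstale}
A.~Rodio and G.~Neglia. FedStale: Leveraging stale client updates in federated learning. arXiv:2405.04171, 2024.

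\bibitem[Wang et al.(2020)]{wang}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In \emph{NeurIPS}, 2020.

\bibitem[Zames(1966)]{zames}
G.~Zames. On the input-output stability of time-varying nonlinear feedback systems, Part~I. \emph{IEEE Trans. Automat. Control}, 11(2):228--238, 1966.

\bibitem[Zhang et al.(2026)]{fedsteer}
H.~Zhang, C.~Figueiredo Pereira, M.~Siew, X.~Liu, C.~Joe-Wong, and R.~El-Azouzi. FedSteer: Taming extreme gradient staleness in federated learning with corrective projections and caching. arXiv:2606.10124, 2026.

\bibitem[Zhu et al.(2026)]{zhu}
F.~Zhu, R.~W. Heath Jr., and A.~Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

\end{thebibliography}

\appendix

\section{Notations and Basic Results}\label{app:basic}

\paragraph{The norm.}
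For an array $x=(x_i^t)$ of random vectors, let
\[
\tn{x}^2=\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\E\|x_i^t\|^2 .
\]
This is an $L^2$ norm, and we write $\tip\cdot\cdot$ for its inner product. A sequence with no client index is viewed as an array that is constant in $i$. Every array below has finite norm, by induction on the steps using Assumptions \ref{as:smooth} and~\ref{as:noise}. The shifted array $x^+=(x_i^{t+1})$ contains every round of $x$ except round $0$, so
\begin{equation}\label{eq:shift}
\tn{x}^2\le\tn{x^+}^2+\frac1{NT}\sum_i\E\|x_i^0\|^2 .
\end{equation}

\paragraph{Drift and noise.}
For the analysis, let every client run its local steps in every round, the server reading only those in $\cS^t$. This does not change the iterates. Let $\cF_t$ denote the history before round $t$. Then $\cS^t$ is independent of $\cF_t$ and all the local runs of round $t$, taken together. Define
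\[
g_i^t=\nabla f_i(w^t),\qquad b_i^{t,k}=\nabla f_i(w_i^{t,k})-g_i^t,\qquad n_i^{t,k}=\nabla f_i(w_i^{t,k},\xi_i^{t,k})-\nabla f_i(w_i^{t,k}).
\]
Let the drift $b_i^t$ and the noise $n_i^t$ be the means of $b_i^{t,k}$ and $n_i^{t,k}$ over $0\le k<\tau$, so that $\Delta=g+b+n$. Given $\cF_t$ and $\cS^t$, the vectors $n_i^{t,k}$, ordered by $k$ and then by $i$, are martingale differences. Hence, under this conditioning,
\begin{equation}\label{eq:noise}
\text{a sum of $m$ distinct $n_i^{t,k}$ has mean zero and second moment at most $m\sigma^2$.}
\end{equation}

\paragraph{Sampling.}
Write $\bar x^t=\frac1N\sum_ix_i^t$ and $x_\cS^t=\frac1M\sum_{i\in\cS^t}x_i^t$. In particular $\bar g^t=\nabla f(w^t)$. Let $\chi_i^t$ be the indicator of $i\in\cS^t$. Products such as $\chi x$ are entrywise.

\begin{lem}[Sampling without replacement]\label{lem:sample}
If $(x_i^t)_{i\in[N]}$ is independent of $\cS^t$ for each $t$, then
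\begin{gather}
\tn{\chi x}^2=q\tn{x}^2,\qquad \tn{(1-\chi)x}^2=(1-q)\tn{x}^2,\label{eq:mask}\\
\tn{x_\cS}\le\tn{x},\qquad \tn{x_\cS-\bar x}\le\sqrt\kappa\,\tn{x}.\label{eq:mean}
\end{gather}
\end{lem}

\begin{proof}
Independence and $\E\chi_i^t=q$ give \eqref{eq:mask}. By Jensen's inequality, $\tn{x_\cS}^2\le\tn{\chi x}^2/q=\tn x^2$. For the last claim, condition on $x^t$ and put $z_i=x_i^t-\bar x^t$. Two distinct clients are both sampled with probability $q\frac{M-1}{N-1}$, and $\sum_{i\ne j}\langle z_i,z_j\rangle=-\sum_i\|z_i\|^2$. Thus
\[
\E\Big\|\frac1M\sum_{i\in\cS^t}z_i\Big\|^2=\frac q{M^2}\Big(1-\frac{M-1}{N-1}\Big)\sum_i\|z_i\|^2=\frac\kappa N\sum_i\|z_i\|^2\le\frac\kappa N\sum_i\|x_i^t\|^2.\qedhere
\]
\end{proof}

\section{Convergence Proof for \varp{} (Theorem \ref{thm:main})}\label{app:varp}

We list the four inequalities, deduce the theorem from them, and then prove them. The unknowns are the sizes of the gradient, the drift, the server update and the memory error $a=g-y$:
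\[
G=\tn{\bar g},\qquad B=\max_{0\le k<\tau}\tn{(b_i^{t,k})_{i,t}},\qquad V=\tn v,\qquad A=\tn a .
\]
Note that $\tn b\le B$, and that $G$ is the left side of \eqref{eq:main}. We abbreviate
\[
F=\frac{f(w^0)-f^*}{\eta T},\qquad D=\eta_cL\big(\sqrt{\tau-1}\,\sigma+(\tau-1)\sigma_g\big).
\]

\subsection{Intermediate Lemmas}

All four lemmas are stated under Assumptions \ref{as:smooth}--\ref{as:het}.

\begin{lem}[Server update]\label{lem:V}
$V\le G+B+\sigma/\sqrt{M\tau}+\sqrt\kappa\,A$.
\end{lem}

\begin{lem}[Descent]\label{lem:G}
$G\le\sqrt F+B+\sqrt{\eta L/2}\;V$.
\end{lem}

\begin{lem}[Drift]\label{lem:B}
If $\eta_cL\tau\le1/8$, then $B\le(G+8D)/7$.
\end{lem}

\begin{lem}[Memory]\label{lem:A}
$A\le(2\eta L/q)V+B+\sigma/\sqrt\tau+\sqrt{H/(qT)}$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:combine}

\begin{proof}
Put $J=2\sigma/\sqrt{M\tau}+\sqrt{\kappa H/(qT)}$. Substitute Lemma~\ref{lem:A} into Lemma~\ref{lem:V}. Since $\kappa\le1/M$ and $\eta L\le q\sqrt M/8$, we get $V\le G+2B+J+V/4$, that is, $V\le\frac43(G+2B+J)$. As $\frac43<\sqrt2$ and $\eta L\le\frac14$,
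\begin{equation}\label{eq:key}
\sqrt{\eta L/2}\;V\le\tfrac12(G+2B)+\sqrt{\eta L}\,J .
\end{equation}
Lemma~\ref{lem:G} and then Lemma~\ref{lem:B} now give
\[
G\le\sqrt F+\tfrac12G+2B+\sqrt{\eta L}\,J\le\tfrac{11}{14}G+\sqrt F+\tfrac{16}7D+\sqrt{\eta L}\,J .
\]
Hence $G\le5\sqrt F+11D+5\sqrt{\eta L}\,J$, which is \eqref{eq:main}.
\end{proof}

\subsection{Proofs of the Intermediate Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
Inserting $\Delta=g+b+n$ into \eqref{eq:step} gives
\begin{equation}\label{eq:v}
v=\bar g+b_\cS+n_\cS+(a_\cS-\bar a).
\end{equation}
By \eqref{eq:noise} and \eqref{eq:mean}, the four terms have norms at most $G$, $B$, $\sigma/\sqrt{M\tau}$ and $\sqrt\kappa A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
By smoothness, $f(w^{t+1})\le f(w^t)-\eta\langle\bar g^t,v^t\rangle+\frac{\eta^2L}2\|v^t\|^2$. Taking expectations and summing over $t<T$ gives $\tip{\bar g}v\le F+\frac{\eta L}2V^2$. The last two terms of \eqref{eq:v} have mean zero given $\cF_t$, so $\tip{\bar g}v=\tip{\bar g}{\bar g+b_\cS}\ge G(G-B)$. If $G\le B$ there is nothing to prove. Otherwise $(G-B)^2\le G(G-B)\le F+\frac{\eta L}2V^2$, and we take square roots.
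\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
By smoothness,
\[
\|b_i^{t,k}\|\le L\|w_i^{t,k}-w^t\|=\eta_cL\Big\|\sum_{j<k}\big(g_i^t+b_i^{t,j}+n_i^{t,j}\big)\Big\| .
\]
Take $\tn\cdot$ and use $k\le\tau-1$, $\tn g\le G+\sigma_g$ and \eqref{eq:noise}. This gives
\[
B\le\eta_cL\big((\tau-1)(G+\sigma_g+B)+\sqrt{\tau-1}\,\sigma\big)\le\tfrac18(G+B)+D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:A}]
Let $\phi_i^t=w^s$, where $s<t$ is the last round with $\chi_i^s=1$, and let $\phi_i^t=w^0$ if there is no such round. Let $u_i^t=w^t-\phi_i^t$ be the displacement since then, and let $e_i^t=y_i^t-\nabla f_i(\phi_i^t)$ be the error that was stored. By smoothness,
\begin{equation}\label{eq:split}
A\le L\tn u+\tn e .
\end{equation}

The displacement satisfies $u^0=0$ and $u^+=(1-\chi)u-\eta v$. By \eqref{eq:shift} and \eqref{eq:mask},
\begin{equation}\label{eq:u}
\tn u\le\tn{u^+}\le\sqrt{1-q}\,\tn u+\eta V .
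\end{equation}
Since $1-\sqrt{1-q}\ge q/2$, we get $\tn u\le2\eta V/q$.

The stored error satisfies $e^0=-g^0$ and $e^+=(1-\chi)e+\chi(b+n)$. The two summands have disjoint supports, so \eqref{eq:shift} and \eqref{eq:mask} give
\begin{equation}\label{eq:e}
\tn e^2\le(1-q)\tn e^2+q\tn{b+n}^2+H/T .
\end{equation}
Hence $\tn e\le\tn{b+n}+\sqrt{H/(qT)}\le B+\sigma/\sqrt\tau+\sqrt{H/(qT)}$, by \eqref{eq:noise}. Insert both bounds into \eqref{eq:split}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Proofs of the Remaining Results}\label{app:ext}

Lemmas \ref{lem:V}--\ref{lem:B} use nothing about the memory except that $y^t$ is determined by $\cF_t$. Only the bound on $A$ has to be revisited.

\subsection{Proof of Theorem \ref{thm:cluster}}

\begin{proof}
(a) In the proof of Lemma~\ref{lem:A}, let $\chi_i^t$ be the indicator that $\cS^t$ meets the cluster $\cC$ of $i$. It is a function of $\cS^t$ whose mean is the new $q$, so \eqref{eq:mask}, \eqref{eq:split} and \eqref{eq:u} still hold. For $l\in\cC$, let $\omega_l^t=1/|\cS^t\cap\cC|$ if $l\in\cS^t$, and $\omega_l^t=0$ otherwise. Then $e^+=(1-\chi)e+z$, where
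\[
z_i^t=\sum_{l\in\cC}\omega_l^t(g_l^t-g_i^t)+\sum_{l\in\cC}\omega_l^t(b_l^t+n_l^t)
\]
vanishes when $\chi_i^t=0$. The weights sum to $\chi_i^t$, and by symmetry each has mean $q/r$. The first sum has length at most $2\sigma_K\chi_i^t$, by Assumption~\ref{as:cluster}. The second has second moment at most $\frac qr\sum_{l\in\cC}\E\|b_l^t+n_l^t\|^2$, by Jensen's inequality and independence. Thus $\tn z\le\sqrt q\,(2\sigma_K+\tn{b+n})$, and \eqref{eq:e} holds with $2\sigma_K+\tn{b+n}$ in place of $\tn{b+n}$. The bound on $A$ grows by $2\sigma_K$, and Appendix~\ref{app:combine} applies with $J$ increased by $2\sqrt\kappa\,\sigma_K$.

(b) \favg{} is \eqref{eq:step} with $y_i^t=\bar g^t$ for all $i$, because a common stored vector cancels. Then $A\le\sigma_g$, so Lemma~\ref{lem:V} gives \eqref{eq:key} with $J=\sigma/\sqrt{M\tau}+\sqrt\kappa\,\sigma_g$. Conclude as in Appendix~\ref{app:combine}.
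\end{proof}

\subsection{Proof of Proposition \ref{prop:saga}}

\begin{proof}
Let $U=\tn u$. Instead of using the triangle inequality in \eqref{eq:u}, expand the square:
\[
U^2\le(1-q)U^2+\eta^2V^2-2\eta\tip uv+2\eta\tip{\chi u}{\chi v}.
\]
Since $u^t$ is determined by $\cF_t$, \eqref{eq:v} gives $|\tip uv|=|\tip u{\bar g+b_\cS}|\le U(G+B)$. We have $\tn{\chi u}=\sqrt q\,U$ by \eqref{eq:mask}. We also have $\tn{\chi v}=\sqrt q\,V$, because $v$ has no client index and exactly $M$ clients are sampled. Therefore $qU^2\le2\eta(G+B+qV)U+\eta^2V^2$, and solving this quadratic inequality gives
\[
U\le\frac{2\eta}q(G+B+qV)+\frac{\eta V}{\sqrt q}\le\frac{2\eta}q(G+B)+\frac{3\eta}{\sqrt q}V .
\]
Use this in \eqref{eq:split} and Lemma~\ref{lem:V}, with $J$ as in Appendix~\ref{app:combine} and $\gamma=2\eta LN/M^{3/2}$. The coefficient of $V$ on the right is at most $3\eta L\sqrt N/M\le\frac14$, so $V\le\frac43\big((1+\gamma)(G+2B)+J\big)$. Finally,
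\[
\sqrt{\eta L}\,(1+\gamma)=\sqrt{\eta L}+2\big(\eta LN^{2/3}/M\big)^{3/2}\le12^{-1/2}+2\cdot12^{-3/2}<\tfrac12 .
\]
So \eqref{eq:key} holds, and we conclude as before.
\end{proof}

\subsection{The Example for Remark \ref{rem:init}}\label{app:init}

Take $N=2$, $M=\tau=1$, $\sigma=0$, $\eta_s=1$, $\eta_c=1/16$ and $w^0=1$. For $c>0$ let $f_1(w)=w^2/2+cw$ and $f_2(w)=w^2/2-cw$, so that $f(w)=w^2/2$ and $L=1$. Without the term in $H$, the bound would be $\mathcal O(1/T)$ uniformly in $c$.

With probability $2^{-T}$, client $1$ is sampled in each of the first $T$ rounds. On this event put $d_t=w^t+c$ and $d_{-1}=0$. Then $v^t=d_t-d_{t-1}/2$ and $d_{t+1}=(1-\eta)d_t+\eta d_{t-1}/2$, so $d_t>0$ for $0\le t\le T$. For $1\le t<T$ it follows that
\[
w^t=1-\eta\Big(d_{t-1}+\frac12\sum_{s=0}^{t-2}d_s\Big)\le1-\frac{\eta d_0}2\le1-\frac c{32}.
\]
Hence, for any $T$, a large enough $c$ gives $\min_{0\le t<T}\E|f'(w^t)|^2=1$, and no such uniform bound can hold.

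\end{document}
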